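# Value Iteration Contracts in Span: A Short Proof for Discounted and Average Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Mustafin, Sheng and Baumann showed that if an $n$-state Markov decision process has a unique, unichain and aperiodic optimal policy, then $n^2$ steps of Value Iteration shrink the span of the error by more than discounting alone would. Their proof constructs a stochastic matrix for each iteration and bounds the product of these matrices from below. We derive the theorem from one triangle inequality, by comparing the run with a second run started from a scaled-down error. The argument *(i)* treats discounted and average rewards together, using only elementary facts proved here, and *(ii)* improves the contraction margin from the $n^2$-th power of the relative advantage gap to its first power, which is the best possible order.

## 1 Introduction

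Value Iteration (VI) often solves a Markov decision process (MDP) faster than the discount factor $\gamma$ predicts. Mustafin, Sheng and Baumann (2025), cited below as MSB, explain this in their Theorem 4.2. If the optimal policy is unique, unichain and aperiodic, the error $v_t$ of VI satisfies

$$
\operatorname{sp}(v_T)\le \gamma^T\iota\,\operatorname{sp}(v_0),\qquad T=n^2,\quad \iota\in(0,1), \tag{1}
$$

for every $\gamma\in(0,1]$. The difficulty is that only the optimal policy is assumed to mix, and VI may choose other policies in all $T$ steps.

A two-state example suggests how to avoid analyzing those choices. At "home," the only action stays there and earns $1$. From "away," the agent can go home and earn $1$, or stay and earn $1-\delta$, where $0<\delta\le1$. For $m\ge0$, one step of VI changes the error by

$$
(0,m)\longmapsto\bigl(0,\max\{0,\gamma m-\delta\}\bigr).
$$

Take $\gamma=1$. An error of size at most $\delta$ disappears, because VI picks the optimal action. A larger error makes VI pick the wrong action, yet the error still drops by $\delta$. The general proof follows this pattern: a piece of the error of size $\delta$ is mixed by the optimal policy, and the remainder cannot grow.

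**Contributions.**

- We prove (1) for every initial vector and every $\gamma\in(0,1]$, with the same $T=n^2$, without examining the policies that VI selects.
- We obtain $\iota=1-\alpha\theta$. Here $\alpha$ measures the mixing of the optimal policy, $\delta$ is the advantage gap, and $\theta=\min\{1,\delta/\operatorname{sp}(v_0)\}$. The corresponding margin in MSB is proportional to $\theta^{n^2}$.
- We show that $\iota$ must depend on $v_0$, and we determine what "unique" has to mean when $\gamma=1$.

**Previous Work.** Morton and Wecker (1977) related the asymptotic rate of relative values to the subdominant eigenvalue of a unique optimal policy. For $\gamma=1$, Schweitzer and Federgruen (1979) proved that VI converges geometrically whenever it converges, and bounded the number of steps needed for contraction. More recently, Boone and Zhang (2024, Lemma 15) studied its speed through Bellman gaps, and Zurek and Chen (2026) obtained geometric rates for relaxed and restarted variants.

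For an irreducible optimal policy, inequalities of the form (1) appear in Mustafin, Olshevsky and Paschalidis (2024) and in Mustafin, Pakharev, Olshevsky and Paschalidis (2025). Both use the matrix-product method that MSB extend to the unichain case. These are the simplest earlier proofs known to us.

Our ingredients are known. Lemma 3.1(a) is a textbook estimate (Puterman, 1994). Lemma 3.1(b) expresses the fact that greedy actions are optimal near the optimal values; Lee (2026, Proposition 2) formulates it as an invariant tube in the discounted case. Lemma 3.2 combines the ergodicity coefficient (Dobrushin, 1956; Hajnal, 1958) with the classical counting of pairs of states (see Paz, 1971).

The closest idea is the principle that the behavior of a nonexpansive map near a fixed point controls all its orbits. Akian, Gaubert and Nussbaum (2016, Theorem 6.8), extending earlier work of Nussbaum, use it to obtain asymptotic rates. Our contribution is to observe that a finite-time form of this principle gives (1) directly.

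## 2 Preliminaries and Problem Statement

**MDP Model.** There are $n$ states and finitely many state–action pairs (SAPs). A SAP $z$ has a state $\operatorname{st}(z)$, a reward $r^z$ and a row vector $p^z$ of transition probabilities. A policy $\pi$ consists of one SAP per state, and has transition matrix $P^\pi$ and reward vector $R^\pi$. It is *unichain and aperiodic* if $P^\pi$ has exactly one recurrent class and that class is aperiodic. Transient states are allowed.

**Discounted and Average Rewards.** For $\gamma<1$, an optimal policy maximizes the discounted value $V^\pi$. For $\gamma=1$, it maximizes the gain $\rho^\pi$ and then the bias $h^\pi$. Let $\pi^*$ be a unichain optimal policy, write $P=P^{\pi^*}$, and set

$$
(h,\rho)=(V^{\pi^*},0)\ \text{ if }\gamma<1,\qquad (h,\rho)=(h^{\pi^*},\rho^{\pi^*})\ \text{ if }\gamma=1.
$$

Since $\pi^*$ is unichain, $\rho$ is a scalar in both cases.

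**Advantages.** The advantage, or normalized reward, of $z$ is

$$
\bar r^z=r^z-\rho+\gamma p^zh-h(\operatorname{st}(z)).
$$

It vanishes for $z\in\pi^*$ by the policy evaluation equation. The advantages of a policy form the vector $\bar R^\pi=R^\pi-\rho\mathbf 1-(I-\gamma P^\pi)h$. Telescoping the last term gives the usual performance identities

$$
V^\pi-h=\sum_{k\ge0}(\gamma P^\pi)^k\bar R^\pi\quad(\gamma<1),\qquad
\rho^\pi-\rho\mathbf 1=\lim_{N\to\infty}\frac1N\sum_{k<N}(P^\pi)^k\bar R^\pi\quad(\gamma=1). \tag{2}
$$

**Value Iteration.** VI computes $V_{t+1}(s)=\max_{\operatorname{st}(z)=s}\{r^z+\gamma p^zV_t\}$. By substitution, the error $v_t=V_t-h-t\rho\mathbf 1$ satisfies $v_{t+1}=Lv_t$, where

$$
(Lx)(s)=\max_{\operatorname{st}(z)=s}\{\bar r^z+\gamma p^zx\}. \tag{3}
$$

We measure it by the span seminorm $\operatorname{sp}(x)=\max x-\min x$.

MSB run this same normalized iteration, except that they subtract a multiple of $\mathbf 1$ at each step and report the values multiplied by a fixed $C>0$. Since $L(x+c\mathbf 1)=Lx+\gamma c\mathbf 1$, neither change affects greedy policies or ratios of spans. The problem is therefore to prove (1) for $v_T=L^Tv_0$. Throughout, $T=n^2$, and a superscript $T$ denotes a power.

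## 3 The Bellman Operator and the Optimal Chain

The first lemma uses only that $\min x\le px\le\max x$ for a probability vector $p$.

**Lemma 3.1.**

*(a) For all $x,y$, we have $\operatorname{sp}(Lx-Ly)\le\gamma\operatorname{sp}(x-y)$.*

*(b) Suppose $\bar r^z\le-\delta$ for all $z\notin\pi^*$. If $\operatorname{sp}(y)\le\delta$, then $L^ty=\gamma^tP^ty$ for all $t\ge0$.*

*Proof.* (a) Replacing $y$ by $x$ changes each term in (3) by an amount between $\gamma\min(x-y)$ and $\gamma\max(x-y)$. The same is then true of each maximum.

(b) For a SAP $z\notin\pi^*$ at state $s$,

$$
\bar r^z+\gamma p^zy\le-\delta+\gamma\max y\le\gamma\min y\le\gamma(Py)(s).
$$

Hence $Ly=\gamma Py$. This vector again has span at most $\delta$, so the claim follows by induction. ∎

The second lemma concerns the single matrix $P$. Define the smallest overlap between two rows of $P^T$ by

$$
\alpha=\min_{s,s'}\sum_i\min\{P^T(s,i),P^T(s',i)\}.
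$$

**Lemma 3.2.** *If $P$ is unichain and aperiodic, then $\alpha>0$, and $\operatorname{sp}(P^Tx)\le(1-\alpha)\operatorname{sp}(x)$ for all $x$.*

*Proof.* Consider walks along positive entries of $P$, and fix a recurrent state $c$. Every state reaches $c$, and by aperiodicity $c$ has closed walks of every sufficiently large length. So from any two states $s,s'$ there are walks of equal length with a common endpoint.

Take a shortest such pair of walks. No ordered pair of simultaneous positions repeats, since otherwise both walks could be shortened. Their length is thus less than $n^2$. Continuing them together up to length $T$ shows that rows $s$ and $s'$ of $P^T$ overlap. Hence $\alpha>0$.

Now subtract from any two rows their entrywise minimum. This leaves two nonnegative vectors of the same mass $b\le1-\alpha$, so

$$
(P^Tx)(s)-(P^Tx)(s')\le b\max x-b\min x\le(1-\alpha)\operatorname{sp}(x).\qquad∎
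$$

## 4 Main Result

**Assumption 4.1.** The optimal policy $\pi^*$ is **unique**, in the sense that $\bar r^z<0$ for all $z\notin\pi^*$. It is **unichain** and **aperiodic**.

This is the sense of uniqueness that MSB use in Steps 1 and 3 of their proof. It holds whenever $\pi^*$ is the only optimal policy ($\gamma<1$) or the only gain-optimal policy ($\gamma=1$). Indeed, if $z\notin\pi^*$ had $\bar r^z\ge0$, substituting $z$ into $\pi^*$ would give a second policy that is at least as good, by (2). Section 5 and Appendix B treat the weaker reading in which, for $\gamma=1$, uniqueness is decided by the bias.

There are finitely many SAPs, so we can fix $\delta>0$ with $\bar r^z\le-\delta$ for all $z\notin\pi^*$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds, and let $\gamma\in(0,1]$ and $v_0\in\mathbb R^n$. Put $\theta=\min\{1,\delta/\operatorname{sp}(v_0)\}$, with $\theta=1$ if $\operatorname{sp}(v_0)=0$. Then, for $T=n^2$,*

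$$
\operatorname{sp}(v_T)\le\gamma^T(1-\alpha\theta)\operatorname{sp}(v_0).
$$

Since $\alpha\theta>0$, this gives (1) with $\iota=1-\alpha\theta$. If $\alpha\theta=1$, any $\iota\in(0,1)$ works.

*Proof.* The vector $\theta v_0$ has span at most $\delta$, so $L^T(\theta v_0)=\gamma^T\theta P^Tv_0$ by Lemma 3.1(b). We use the triangle inequality, then bound the first term by Lemma 3.1(a) and the second by Lemma 3.2:

$$
\begin{aligned}
\operatorname{sp}(L^Tv_0)&\le\operatorname{sp}\bigl(L^Tv_0-L^T(\theta v_0)\bigr)+\operatorname{sp}\bigl(L^T(\theta v_0)\bigr)\\
&\le\gamma^T(1-\theta)\operatorname{sp}(v_0)+\gamma^T\theta(1-\alpha)\operatorname{sp}(v_0)\\
&=\gamma^T(1-\alpha\theta)\operatorname{sp}(v_0).\qquad∎
\end{aligned}
$$

The iteration bounds of MSB follow with this $\iota$; the proofs are in Appendix A. We take $\operatorname{sp}(v_0)>0$, since otherwise the greedy policy is optimal from the start.

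**Corollary 4.3.** *For $\gamma<1$, every policy greedy for $V_t$ is $\epsilon$-optimal once*

$$
t>n^2+\frac{\log(\operatorname{sp}(v_0)/\epsilon)+\log(1/(1-\gamma))}{\log(1/\gamma)+\log(1/\iota)/n^2}.
$$

**Corollary 4.4.** *For $\gamma=1$, every policy greedy for $V_t$ has gain within $\epsilon$ of the optimum at every state once*

$$
t>n^2+\frac{\log(\operatorname{sp}(v_0)/\epsilon)}{\log(1/\iota)/n^2}.
$$

## 5 Discussion and Conclusion

**Discussion. Comparison with MSB.** Their proof places each update between an optimal and a greedy linear update, and interpolates between the two state by state. It then bounds the interpolation weights, expands a product of $T$ different matrices, and extracts a Doeblin minorization from that product. The comparison with $\theta v_0$ replaces this whole construction. Both proofs need a mixing property of $P^{n^2}$. Theirs uses positivity of all recurrent columns, while ours needs only the pairwise overlap proved in Lemma 3.2.

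The constant also improves. Let $\mathcal S_R$ be the recurrent class and $P_{\min}$ the least positive entry of $P$. MSB obtain a margin $1-\iota$ below $|\mathcal S_R|(\theta P_{\min})^T$. The positivity of the recurrent columns gives $\alpha\ge|\mathcal S_R|P_{\min}^T$, so our margin $\alpha\theta$ is larger by a factor of at least $\theta^{1-n^2}$. We lose the factor $\theta$ once per block, where they lose it once per step.

**Discussion on the initial vector.** In both proofs, $\iota$ depends on $\operatorname{sp}(v_0)$, and this is unavoidable. In the example of Section 1, with $v_0=(0,M)$ and $M$ large,

$$
\operatorname{sp}(v_T)=\gamma^TM-\delta\sum_{k=0}^{T-1}\gamma^k=\gamma^T\Bigl(1-\theta\sum_{k=1}^{T}\gamma^{-k}\Bigr)\operatorname{sp}(v_0).
$$

As $M\to\infty$, the true margin tends to zero linearly in $\theta$, as it does in Theorem 4.2.

**Discussion on Assumption 4.1.** For $\gamma=1$, uniqueness of the bias-optimal policy alone does not imply (1). Keep the transitions of the same example, but pay $1$ for going from away to home and $0$ otherwise. Both policies have gain $0$, and their biases are $(0,1)$ and $(0,0)$. Going home is therefore uniquely bias-optimal, unichain and aperiodic. However, staying away has advantage $0$, and $v_0=(0,1)$ is a fixed point of $L$.

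Appendix B shows that a nonconstant fixed point is the only obstruction. Our method therefore also covers every MDP for which the statement is true under this weaker reading.

**Conclusion.** VI contracts small errors because it follows the optimal policy on them. The Lipschitz bound for the Bellman operator passes a share of that contraction to errors of any size. These two facts prove the theorem for both reward criteria.

## Appendix A. Proofs of the Corollaries

Since $L0=0$, Lemma 3.1(a) gives $\operatorname{sp}(v_{t+1})\le\gamma\operatorname{sp}(v_t)$. The value of $\theta$ therefore cannot decrease from one block to the next, and the same $\iota$ serves for all blocks:

$$
\operatorname{sp}(v_t)\le\gamma^t\iota^{\lfloor t/T\rfloor}\operatorname{sp}(v_0)\le\bigl(\gamma\iota^{1/T}\bigr)^{t-T}\operatorname{sp}(v_0). \tag{4}
$$

A greedy SAP $z$ at state $s$ satisfies $\bar r^z+\gamma p^zv_t\ge\gamma(Pv_t)(s)$, so $\bar r^z\ge-\operatorname{sp}(v_t)$. By (2), a greedy policy loses at most $\operatorname{sp}(v_t)/(1-\gamma)$ in value if $\gamma<1$, and at most $\operatorname{sp}(v_t)$ in gain if $\gamma=1$. By (4), these losses are below $\epsilon$ for the stated values of $t$. ∎

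## Appendix B. Additional Discussion: Ties in the Average-Reward Case

This appendix is not used in the proof of Theorem 4.2. It allows zero-advantage SAPs outside $\pi^*$, which the proof in MSB excludes. Schweitzer and Federgruen (1979) already studied contraction in the presence of such ties; our aim is only to show that the same comparison applies.

We use Wielandt's bound (see Holladay and Varga, 1958): if $B$ is an irreducible aperiodic stochastic $m\times m$ matrix, then $B^k$ is entrywise positive for all $k\ge(m-1)^2+1$.

**Proposition B.1.** *Let $\gamma=1$, and let $\pi^*$ be optimal in gain and then in bias, unichain and aperiodic. If $L$ has a nonconstant fixed point, then (1) fails at that point. Otherwise, the bound of Theorem 4.2 holds for some $\alpha,\delta>0$ that depend only on the MDP.*

*Proof.* The first claim is immediate. Assume that all fixed points of $L$ are constant.

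**Step 1: No advantage is positive.** Suppose $\bar r^z>0$ at a state $s$, and let $\pi$ be $\pi^*$ with $z$ substituted. Then $\bar R^\pi$ is positive at $s$ and zero elsewhere. If $s$ is recurrent under $\pi$, then (2) gives $\rho^\pi(s)>\rho$, a contradiction.

Otherwise, every recurrent class of $\pi$ avoids $s$ and so equals the recurrent class of $\pi^*$. Then $\pi$ is unichain and aperiodic, with the same gain and stationary distribution $\mu$ as $\pi^*$. The bias satisfies $\mu h=0$, so telescoping gives $h^\pi-h=\sum_{k\ge0}(P^\pi)^k\bar R^\pi$. This is positive at $s$, again a contradiction.

**Step 2: Reduction to zero-advantage SAPs.** Choose $\delta>0$ so that every negative advantage is at most $-\delta$, and define

$$
(Fx)(s)=\max\{p^zx:\ \operatorname{st}(z)=s,\ \bar r^z=0\}.
$$

The map $F$ is continuous, monotone and positively homogeneous. It commutes with adding constants and maps $[0,1]^n$ into itself. The proof of Lemma 3.1(b) gives $L^ty=F^ty$ whenever $\operatorname{sp}(y)\le\delta$. By scaling, all fixed points of $F$ are therefore constant.

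The proof of Theorem 4.2 now applies with $F$ in place of $P$, provided that $\operatorname{sp}(F^Tx)\le(1-\alpha)\operatorname{sp}(x)$ for some $\alpha>0$ and all $x$. By shifting, scaling and compactness, it suffices to show that $\operatorname{sp}(F^Tx)<1$ for every $x\in[0,1]^n$.

**Step 3: Strict contraction.** Let $Q$ be the transition matrix obtained by choosing uniformly among the zero-advantage SAPs at each state. Its graph contains that of $P$, so it has a single recurrent class $K$, which is aperiodic. Put $m=|K|$. Every state reaches $K$ within $n-m$ steps, and $n-m+(m-1)^2+1\le n^2$. By Wielandt's bound, the columns of $Q^T$ indexed by $K$ are positive.

If $x$ is positive somewhere on $K$, then $1\ge F^Tx\ge Q^Tx>0$ entrywise, and the span is below $1$.

Otherwise $x\le u$, where $u$ is the indicator of the complement of $K$. No zero-advantage SAP leaves $K$, so $Fu\le u$. Hence $F^tu$ decreases to a fixed point of $F$. This fixed point is constant and vanishes on $K$, so it is zero.

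The sets $A_t=\{s:(F^tu)(s)=1\}$ decrease, and $A_{t+1}$ consists of the states having a zero-advantage SAP supported in $A_t$. If two consecutive sets agree, all later ones agree, and they must be empty because $F^tu\to0$. Thus $A_n=\emptyset$, and $0\le F^Tx\le F^nu<1$ entrywise. The span is again below $1$. ∎
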